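# Sampling Truncated Gaussian Fields on Graphs in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in a Gaussian random field with nonnegativity or box constraints is the probabilistic counterpart of nonnegative quadratic programming. We show that if the precision matrix is diagonally dominant and has $m$ nonzero entries, then the field can be sampled in $m^{1+o(1)}$ real arithmetic operations. The condition number, the scale of the other parameters, and the inverse of the total variation error may be any polynomials in $m$. The graph is arbitrary, the couplings may have either sign, and no warm start is needed. To our knowledge, no such bound was known even for a massless field on a square grid constrained to be nonnegative. The result also covers the posterior distributions of hard margin, probit, and logistic classifiers with such Gaussian priors.

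## 1 Introduction

Constrained quadratic energies play two roles in machine learning. Their minima define estimators, such as support vector machines. Their exponentials define probabilistic models, such as the rectified Gaussian distribution [18] and the posterior of a Gaussian process classifier. Sha, Saul, and Lee [17] derived multiplicative updates for minimizing

$$F(\mathbf v)=\tfrac12\mathbf v^{\mathrm T}\mathbf A\mathbf v+\mathbf b^{\mathrm T}\mathbf v \tag{1}$$

under nonnegativity and box constraints. They closed by pointing to problems of this kind on graphs, and to their connection with inference in graphical models. For graph Laplacians, the nonnegative minimum of (1) can now be found in nearly linear time [5]. Inference asks for more: marginal probabilities and posterior means depend on the whole density $e^{-F}$.

The simplest way to sample this density is the Gibbs sampler, which redraws one variable at a time. Its guarantee is a number of sweeps proportional to a condition number of $\mathbf A$ [1]. Fields with long range correlations are badly conditioned. For the Dirichlet Laplacian of a square grid with $n$ vertices, the resulting bound is of order $n^2$ per sample. Without constraints, linear algebra removes this slowdown [7]. With constraints, eliminating a variable produces a non-Gaussian term, and these terms grow more complicated as elimination proceeds.

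In this paper, we give a sampler whose running time is almost linear for every diagonally dominant $\mathbf A$, as long as the parameters are polynomially bounded. The updates are not multiplicative. What they share with those of [17] is the use of auxiliary functions that lie above the energy, and we use two of them. The first replaces the graph by a shallow forest attached to a small core. The second replaces a complicated function of one variable by a simple upper bound that is accurate inside a window. The recursion follows the plan used for minimization by Chen, Peng, and Wang [5]. The main new ingredients are a randomized rule that finds windows holding nearly all the probability, and a proof that the functions produced by elimination have short, highly accurate descriptions inside these windows.

## 2 Sampling with Box Constraints

Let $\mathbf A$ be a symmetric $n\times n$ matrix with $m$ nonzero entries. We assume that it is diagonally dominant: $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$. Let $J_1,\dots,J_n$ be closed intervals, possibly unbounded. We consider the density

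$$\pi(\mathbf v)\propto\exp\Big(-F(\mathbf v)-\sum_i\big[\lambda_iv_i^4+\log(1+e^{c_iv_i})\big]\Big),\qquad v_i\in J_i, \tag{2}$$

where $\lambda_i\ge0$. The truncated Gaussian is the case $\lambda_i=c_i=0$.

We count operations on real numbers. Arithmetic, comparison, rounding, square roots, exponentials, logarithms, and uniform or Gaussian random draws each have unit cost.

**Theorem 1.** *Let $N\ge\max(m,16)$. Suppose that $\mathbf A$ is symmetric and diagonally dominant, with eigenvalues in $[1/N,N]$. Suppose that each $J_i$ has length at least $1/N$, and that $b_i$, $\lambda_i$, $c_i$, and all finite endpoints have magnitude at most $N$. For every $\varepsilon\in(0,1)$ and every integer $1\le q\le\log N$, a sample within total variation distance $\varepsilon$ of (2) can be drawn in*

$$m\,N^{4/q}\,\big(\log(N/\varepsilon)\big)^{O(q^6)} \tag{3}$$

*operations. In particular, if $\varepsilon\ge N^{-O(1)}$, the cost is at most*

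$$m\exp\!\big(O\big((\log N)^{6/7}(\log\log N)^{1/7}\big)\big),$$

*which is $m^{1+o(1)}$ when $N=m^{O(1)}$.*

The algorithm has three components, described below. They are assembled in Appendix D.

A *network* is a weighted multigraph with signs $s_e=\pm1$ on its edges and weights $d_i\ge0$ on its vertices. We identify it with the matrix $\mathbf Q$ given by

$$\mathbf v^{\mathrm T}\mathbf Q\mathbf v=\sum_{e=\{i,j\}}w_e(v_i-s_ev_j)^2+\sum_id_iv_i^2,\qquad w_e>0. \tag{4}$$

Every symmetric diagonally dominant matrix has this form. The size $|\mathbf Q|$ is the number of vertices plus the number of edges. Given convex functions $f_i$ on compact intervals $J_i$, the *model* $(\mathbf Q,f)$ is the distribution on $\prod_iJ_i$ with energy $\frac12\mathbf v^{\mathrm T}\mathbf Q\mathbf v+\sum_if_i(v_i)$.

A single large integer $L$ controls precision. It will be of order $q^6\log(N/\varepsilon)$. We put

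$$M=e^{L/10},\qquad \eta_0=M^{-5}.$$

In the rest of this section, networks have size at most $2N\le M$ and eigenvalues in $[1/M,M]$. The intervals $J_i$ have length at least $1/M$ and lie in $[-K,K]$, where $K\le M$. We write $\mathrm{poly}(L)$ for a polynomial with absolute degree and coefficients.

### 2.1 Gaussian Updates

The first component changes the graph. Let $\mathbf H$ be another network on the same vertices, and suppose $\mathbf P=\mathbf H-\mathbf Q$ is positive definite. Consider the update

$$\mathbf z\sim\mathcal N(\mathbf P\mathbf v,\mathbf P),\qquad\text{then}\qquad \mathbf v\sim\text{the model }\big(\mathbf H,\ f_i(t)-z_it\big). \tag{5}$$

This is a two-block Gibbs sampler that preserves $(\mathbf Q,f)$. Auxiliary variables of this kind are classical [9]. After a change of coordinates, (5) is the proximal sampler, and its convergence rate is known [6, 15]. Appendix A gives a short proof of the form we need.

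**Theorem 2.** *Suppose $2\mathbf Q\preceq\mathbf H\preceq\kappa\mathbf Q$. From any point in the box, $O(\kappa L)$ updates (5) reach total variation distance $\eta_0$ from $(\mathbf Q,f)$. The vector $\mathbf z$ can be generated in $(|\mathbf Q|+|\mathbf H|)\,\mathrm{poly}(L)$ operations, at the cost of a total variation error $\eta_0$ per update.*

### 2.2 Shallow Preconditioners

A *pruning* deletes a set of pairwise nonadjacent vertices of degree at most one, together with their terms in (4). We want an $\mathbf H$ that is mostly removed by prunings. Each pruning will multiply the cost by $\mathrm{poly}(L)$, so their number must be very small. Appendix B proves the following.

**Theorem 3.** *Let $\mathbf Q$ have positive vertex weights and edge weights in $[1/U,U]$, where $U\le M$. Let $k,\rho\ge2$ be integers. In $|\mathbf Q|\,\mathrm{poly}(L)$ operations, with probability at least $1-\eta_0$, one can construct a network $\mathbf H$ on the same vertices such that:*

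1. *$2\mathbf Q\preceq\mathbf H\preceq k\rho^3\,\mathrm{poly}(L)\,\mathbf Q$.*
2. *$O\big(\log_\rho(\rho N)\log_\rho(\rho NU)\big)$ prunings reduce $\mathbf H$ to size at most $|\mathbf Q|/k$.*
3. *$|\mathbf H|\le2|\mathbf Q|$, no vertex weight has decreased, and the edge weights lie in $[1/U',U']$ with $U'=UNk\rho\,\mathrm{poly}(L)$.*

The factor $k$ lost in the number of updates is recovered in the size of the network. This balance gives the almost linear running time.

### 2.3 Auxiliary Potentials

Integrating out a leaf $u$ attached to $i$ adds to $f_i$ the convex function

$$\mu_u(t)=-\log\int_{J_u}\exp\Big(-f_u(y)-\tfrac12d_uy^2-\tfrac12w_e(y-s_et)^2\Big)\,dy. \tag{6}$$

The graph is now smaller, but evaluating $f_i+\sum_u\mu_u$ requires a visit to every deleted leaf. To save work, we must replace this sum by a short description. The following property makes that possible. Write

$$V_f(t,\delta)=f(t+\delta)+f(t-\delta)-2f(t).$$

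**Definition.** A convex function $f$ on an interval is *$(\beta,\eta)$-regular*, where $\beta\ge1$, if the following holds. Whenever $[t-\delta,t+\delta]$ lies in its domain and $V_f(t,\delta)\le1$, there is a polynomial of degree at most $L$ within $\eta$ of $f$ on $[t-\delta/\beta,t+\delta/\beta]$. We call $f$ a *$(\beta,\eta)$-potential* if it is also $M$-Lipschitz and can be evaluated to error $\eta$ in $O(L)$ operations.

Call an interval *flat* if $f$ is within $9L$ of an affine function on it. On a window made of a few flat intervals, a regular function can be stored in a small table. To dispense with $f$ outside the window, we use an auxiliary function

$$g(t)=\log\Big(e^{f(t)}+\sum_je^{\ell_j(t)}\Big), \tag{7}$$

where the $\ell_j$ are $O(L)$ raised chords of $f$. They are negligible on the window $W$, and they dominate $f$ outside an enlarged window $W^+$.

We do not know in advance where the windows belong. We therefore draw $\mathbf v$ from the model with potentials $g_i$, and apply in parallel the update

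$$W_i\longleftarrow\begin{cases}W_i^+&\text{if }v_i\in W_i^+,\\ \text{the cell containing }v_i\text{ in a fixed fine partition of }J_i&\text{otherwise.}\end{cases} \tag{8}$$

In expectation, and up to a negligible error, each update at least halves the negative log-probability of the box $\prod_iW_i$ under the true model. This leads to the next theorem, proved in Appendix C.

**Theorem 4.** *Let $\mathbf Q'$ be a pruning of $\mathbf Q$, and let the $f_i$ be $(\beta,\eta)$-potentials with $\eta\ge\eta_0$. Sampling $(\mathbf Q,f)$ reduces to $O(L)$ successive draws from models $(\mathbf Q',g)$ with $(\beta',\eta')$-potentials, where*

$$\beta'=O(L^3)\,\beta,\qquad\eta'=O(NL^2)\,\eta.$$

*The reduction uses $|\mathbf Q|\beta^2\,\mathrm{poly}(L)$ further operations, adds total variation error $O(\eta')$, and increases the Lipschitz bound by at most $2K\|\mathbf Q\|+1$. We require that $\beta'\le M$, that $\eta'\le M^{-4}$, and that the increased Lipschitz bound be at most $M$.*

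## 3 Large Margin Classifiers

### 3.1 Posterior Distributions on Graphs

Suppose that examples are the vertices of a graph, and that some carry labels $y_i=\pm1$. Give the classifier outputs $\mathbf v$ the prior $\mathcal N(\mathbf 0,\mathbf A^{-1})$, where $\mathbf A$ is, for instance, a regularized graph Laplacian. Three standard likelihoods lead to (2).

The hard margin likelihood imposes $y_iv_i\ge1$ at labeled vertices. The posterior mode is then the maximum margin classifier without bias for the kernel $\mathbf A^{-1}$. The posterior mean is an analogue of the Bayes point [11].

The logistic likelihood corresponds to $c_i=-y_i$ at labeled vertices.

The probit likelihood is obtained by attaching to each labeled vertex a new variable $u_i$, with energy $\frac12(u_i-v_i)^2$ and constraint $y_iu_i\ge0$. The enlarged matrix is diagonally dominant, with eigenvalues in $[1/(3N),N+2]$.

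**Corollary 1.** *Let $\mathbf A$ and $N$ be as in Theorem 1, and let $1/N\le\delta\le1$. For each of these likelihoods, $mN^{o(1)}/\delta^2$ operations suffice to estimate every posterior probability $\Pr(v_i>0)$ to within $\delta$, and every posterior mean $\mathbb Ev_i$ to within $\delta$ posterior standard deviations. All the estimates hold simultaneously with probability at least $1-1/N$.*

To prove this, draw $O(\delta^{-2}\log N)$ independent samples, with $\varepsilon$ a sufficiently small inverse power of $N$. Couple them to exact samples, and use the median of means estimator for each quantity.

### 3.2 Comparison to Other Approaches

General methods for log-concave sampling apply to a much wider class than (2), but they pay for conditioning or for dimension. The guarantees for Gibbs sampling [1] and for composite proximal sampling [15] grow linearly with a condition number. Geometric and interior point walks [13, 16] avoid this dependence, but their guarantees require polynomially many steps in $n$, each moving all the variables.

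Among methods that exploit the graph, Cheng et al. [7] sample *unconstrained* diagonally dominant Gaussian fields in nearly linear time. Multigrid Monte Carlo [10] was designed to remove the slowdown of local updates in lattice fields, including fields with quartic potentials. It has grid-independent guarantees in the Gaussian case [12]. Theorem 1 removes this slowdown, up to a subpolynomial factor, for hard constraints and convex quartic potentials on every graph.

For minimization, Vladu [21] gives an interior point method for nonnegative quadratic programs with M-matrices. The work closest to ours is that of Chen, Peng, and Wang [5]. Building on Spielman and Teng [19], they alternate graph preconditioning, leaf elimination, and compression of vertex functions on a geometric grid. We take this outline from them, and inequality (13) below is modeled on their comparison between a function and its compression. For minimization, an approximation that is tight at the current point suffices. For sampling in total variation, we need an approximation that is very accurate wherever the distribution has mass. Regularity and the update (8) provide this, and the shallow forests make them affordable.

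## 4 Conclusion

For diagonally dominant quadratic energies with box constraints and polynomially bounded parameters, drawing a sample costs only a subpolynomial factor more than reading the input. The result is asymptotic. The factor is large, we have not analyzed rounding errors, and we make no claim of practical speed.

Several questions remain. The hinge loss is not regular with useful parameters, so soft margin posteriors with this loss are not covered. Neither is the sum constraint of [17]. It would also be interesting to reduce the overhead to a polylogarithmic factor, and to find a version that is as parallel as the multiplicative updates.

## A Proof of Theorem 2

We use three standard facts about a distribution $p$ whose energy is $\alpha$-strongly convex on a convex domain [3]:

- Its covariance is at most $\mathbf I/\alpha$.
- A 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-\alpha t^2/2}$.
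- The quadratic transport distance satisfies $\mathcal W_2^2(p',p)\le2\,\mathrm{KL}(p'\|p)/\alpha$ for all $p'$.

In the coordinates $\mathbf x=\mathbf P^{1/2}\mathbf v$, the target energy is $(1/\kappa)$-strongly convex. The update draws $\mathbf y\sim\mathcal N(\mathbf x,\mathbf I)$, and then draws from the conditional law $p_{\mathbf y}$ of $\mathbf x$ given $\mathbf y$. These conditional laws are linear tilts of one another, and their energies are $\alpha$-strongly convex with $\alpha=1+1/\kappa$.

The Hessian of the log-partition function with respect to the tilt is a covariance. Hence $\mathrm{KL}(p_{\mathbf y}\|p_{\mathbf y'})\le\|\mathbf y-\mathbf y'\|^2/(2\alpha)$, and so

$$\mathcal W_2(p_{\mathbf y},p_{\mathbf y'})\le\|\mathbf y-\mathbf y'\|/\alpha.$$

Each update therefore contracts $\mathcal W_2$ by the factor $1/\alpha$. The initial distance is at most $2M^2$, so it falls below $\eta_0$ in $O(\kappa L)$ updates. The total variation distance between $\mathcal N(\mathbf x,\mathbf I)$ and $\mathcal N(\mathbf x',\mathbf I)$ is at most $\|\mathbf x-\mathbf x'\|$. One more update thus proves the first claim.

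To generate $\mathbf z$, first draw $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf H)$, using one scalar Gaussian for each term of (4). Then

$$\boldsymbol\zeta=\sum_{j\ge0}\binom{1/2}{j}(-\mathbf Q\mathbf H^{-1})^j\boldsymbol\xi=\mathbf H^{1/2}\big(\mathbf I-\mathbf H^{-1/2}\mathbf Q\mathbf H^{-1/2}\big)^{1/2}\mathbf H^{-1/2}\boldsymbol\xi$$

has covariance $\mathbf P$, and we set $\mathbf z=\mathbf P\mathbf v+\boldsymbol\zeta$.

The operator $\mathbf Q\mathbf H^{-1}$ has norm at most $1/2$ in the norm defined by $\mathbf H^{-1}$. A system in $\mathbf H$ can be solved to relative error $\delta$ in the energy norm in expected time $|\mathbf H|\log^{O(1)}(N)\log(1/\delta)$ [19]. Checking residuals and restarting $O(L)$ times makes the failure probability at most $e^{-L}$. Thus $O(L)$ terms of the series, with $\log(1/\delta)=O(L)$, give $\boldsymbol\zeta$ to error $M^{-8}$, except with probability $\eta_0/2$. This error changes the next energy by at most $M^{-6}$ throughout the box, which proves the second claim. ∎

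## B Proof of Theorem 3

Give edge $e$ the length $1/w_e$. By [8], in $|\mathbf Q|\,\mathrm{poly}(L)$ operations we can find a spanning forest $T_0$ whose path lengths $R_0$ satisfy

$$\sum_{e=\{i,j\}}w_eR_0(i,j)\le|\mathbf Q|\,\mathrm{poly}(L). \tag{9}$$

Reverse the signs of variables so that every forest edge has $s_e=1$. This change is undone at the end. We write $\mathbf T_0$ for the Laplacian of $T_0$, and similarly for other forests.

### B.1 Reducing the Depth

Root each tree. Assign to a vertex the class $\lfloor\log_\rho(\text{size of its subtree})\rfloor$. Cutting the edges between different classes divides the forest into *pieces*. A piece has fewer than $\rho$ leaves, since the subtrees of its leaves are disjoint. A downward path meets at most $1+\log_\rho n$ pieces.

We now use a randomly shifted hierarchy, in the manner of [2]. Let $a_j=\rho^j/U$, and let $S\ge1$ be the least integer with $a_S\ge nU$. Draw $\theta$ uniformly from $[0,a_S)$. Let $R_0(i)$ be the distance from $i$ to its root.

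For $j<S$, form the *clusters of level $j$* by cutting, within each piece, the edges whose endpoints have different values of $\lfloor(R_0(i)+\theta)/a_j\rfloor$. The clusters of level $S$ are the pieces. These partitions are nested, and the clusters of level zero are single vertices. The *leader* of a cluster is its top vertex.

For every cluster of level $j\ge1$, join its leader to each other leader of a level $j-1$ cluster inside it. Give each new edge the length of the corresponding path in $T_0$. Keep the original edges between pieces. This defines a rooted forest $T$ in which the parent of a vertex is one of its ancestors in $T_0$. Its depth is at most

$$h=(S+1)(1+\lfloor\log_\rho n\rfloor).$$

Writing $R_T$ for its path lengths, we claim that

$$\mathbf T\preceq2\rho^2S\,\mathbf T_0,\qquad\mathbb E\,R_T(i,j)\le2\rho S\,R_0(i,j). \tag{10}$$

A cluster has at most $\rho$ leaves, and each downward path in it meets at most $\rho+1$ clusters of the level below. So each cluster creates at most $2\rho^2$ edges, and each edge of $T_0$ lies on the paths of at most $2\rho^2S$ edges of $T$. By the Cauchy–Schwarz inequality, the energy of an edge of $T$ is at most the energy of its path. This proves the first inequality.

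For the second, the triangle inequality reduces the claim to an edge of $T_0$ inside a piece. Let its length be $r$. If its endpoints first share a cluster at level $j$, both are within distance $a_j$ of its leader in $T$. They are separated at level $j-1$ with probability at most $r/a_{j-1}$. Their expected distance is therefore at most $\sum_{j=1}^S2a_jr/a_{j-1}=2\rho Sr$.

### B.2 Edges of the Opposite Sign

An edge $e=\{i,j\}$ with $s_e=-1$ contributes $w_e(v_i+v_j)^2$, which a forest alone cannot control. As in [4], we use the cycle that it closes. Put $r_e=1/w_e+R_0(i,j)$. Since $2v_i=(v_i+v_j)+(v_i-v_j)$, the Cauchy–Schwarz inequality shows that $4v_i^2/r_e$ is at most the sum of the terms of (4) on this cycle.

Scan these edges in increasing order of $r_e$. Select an edge if its path in $T_0$ shares no vertex with a previously selected path. A heavy path decomposition supports these tests in polylogarithmic time each. For each selected edge, mark one endpoint and give it the weight $4/r_e$. Let $\mathbf D_1$ be the resulting diagonal matrix. The selected cycles are disjoint, so $\mathbf D_1\preceq\mathbf Q$. With $\mathbf D_0=\mathrm{diag}(d_i)$, we obtain

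$$\mathbf B:=\mathbf T+\mathbf D_0+\mathbf D_1\preceq(2\rho^2S+2)\,\mathbf Q. \tag{11}$$

For an edge with $s_e=1$, put $\tau_e=1+w_eR_T(i,j)$.

For an edge with $s_e=-1$, its path meets the path of a selected edge $e'$ with $r_{e'}\le r_e$, possibly $e$ itself. The marked endpoint $i'$ of $e'$ is within distance $2r_e$ of both $i$ and $j$ in $T_0$. Put

$$\tau_e=1+3w_e\big(R_T(i,i')+R_T(j,i')+r_e\big).$$

In both cases,

$$w_e(v_i-s_ev_j)^2\le\tau_e\,\mathbf v^{\mathrm T}\mathbf B\mathbf v. \tag{12}$$

In the second case this follows from $v_i+v_j=(v_i-v_{i'})+(v_j-v_{i'})+2v_{i'}$.

By (9) and (10), $\mathbb E\sum_e\tau_e\le\sigma|\mathbf Q|$ for some $\sigma=\rho\,\mathrm{poly}(L)$. We repeat the choice of $\theta$, at most $L$ times, until $\sum_e\tau_e\le2\sigma|\mathbf Q|$.

### B.3 Sampling the Edges

We follow the sampling scheme of [14]. Let $\Lambda=400L\sigma(h+1)k$. Keep each edge of $\mathbf Q$ independently with probability $p_e=\min(1,20L\tau_e/\Lambda)$, and give it weight $w_e/p_e$. Let $\mathbf H_0$ be the sum of $\Lambda\mathbf B$ and the kept edges. Its mean is $\overline{\mathbf H}=\Lambda\mathbf B+\mathbf Q-\mathbf D_0\succeq\mathbf Q$.

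The matrix Chernoff bound [20] concerns independent positive semidefinite $n\times n$ matrices of norm at most $R$, whose means sum to $\mathbf I$. It implies that their sum lies between $\mathbf I/2$ and $2\mathbf I$, except with probability $2ne^{-1/(8R)}$. Normalize by $\overline{\mathbf H}$ and split the deterministic terms into small parts. By (12), we may take $R=1/(20L)$. Together with (11), this shows that $\mathbf H=4\mathbf H_0$ satisfies the first assertion, except with probability $e^{-L}$.

Let the *core* consist of the endpoints of kept edges and all their ancestors in $T$. The network it induces has size at most $5(h+1)$ times the number of kept edges. Its expected size is thus at most $|\mathbf Q|/(2k)$. We repeat the sampling, at most $L$ times, until its size is at most $|\mathbf Q|/k$. Deleting the vertices outside the core in decreasing order of depth takes at most $h+1$ prunings. This proves the second assertion.

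The third follows from the construction, since $p_e\ge1/\Lambda$ and the edges of $T$ have lengths in $[1/U,nU]$. The total failure probability is at most $2\cdot2^{-L}+Le^{-L}\le\eta_0$. ∎

## C Proof of Theorem 4

We will use repeatedly that, for convex $f$, we have $0\le V_f(t,\delta/a)\le V_f(t,\delta)/a$ for all $a\ge1$. Regularity is unchanged by translation, reflection, and the addition of an affine function.

### C.1 Preservation of Regularity

**Lemma 1.** *(a) Let $G$ be analytic on $|z|\le a$ and real on the real axis, with $|G-1|\le1/2$. Then $\log G$ is within $2^{-L}$ of a polynomial of degree at most $L$ on $[-a/2,a/2]$.*

*(b) Let $p_u$ be real polynomials of degree at most $L$, with $|p_u(t)-p_u(0)|\le10$ on $[-a,a]$. Let $\nu$ be a positive measure with $0<\int e^{p_u(0)}\nu(du)<\infty$. Then $\log\int e^{p_u(t)}\nu(du)$ is within $2^{-L}$ of a polynomial of degree at most $L$ for $|t|\le a/(200L)$.*

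*Proof.* In (a), $|\log G|\le1$, so Cauchy's estimates bound the remainder of the Taylor series.

In (b), Bernstein's inequality for the growth of a polynomial on the ellipse of parameter $e^{1/L}$ gives $|p_u(z)-p_u(0)|\le10e$ for $|z|\le a/L$. By the Schwarz lemma, the bound improves to $1/3$ for $|z|\le a/(100L)$. Since $e^{1/3}-1<1/2$, part (a) applies to the integral divided by its value at zero. ∎

**Lemma 2.** *Let $\eta_0\le\eta\le1$.*

*(a) A sum of $(\beta,\eta_j)$-regular functions is $(\beta,\sum_j\eta_j)$-regular on their common domain.*

*(b) If at most $M$ functions $f_j$ on one interval are $(\beta,\eta)$-regular, then $g=\log\sum_je^{f_j}$ is $(1000L^2\beta,2\eta)$-regular.*

*(c) Let $f$ be $(\beta,\eta)$-regular on a compact interval, and infinite outside it. Let $\gamma$ be the density of $\mathcal N(0,r^2)$. Then $\mu=-\log(e^{-f}*\gamma)$ is $(20000L\beta,2\eta)$-regular on $\mathbb R$, for every $r>0$.*

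*Proof.* Part (a) holds because second differences are additive and nonnegative.

For (b), the function $g$ is convex. Suppose that $V_g(0,\delta)\le1$. After subtracting a supporting line at zero from $g$ and from every $f_j$, we have $0\le g\le1$ and $f_j\le1$ on $[-\delta,\delta]$.

If $f_j(0)\le-2L-1$, convexity gives $f_j\le-L$ on $[-\delta/2,\delta/2]$. Dropping all such terms changes $g$ there by at most $2Me^{-L}$. For the remaining terms, convexity gives

$$|f_j(t)-f_j(0)|\le(2L+2)|t|/\delta.$$

With $\delta'=\delta/(4L+4)$, each of them satisfies $V_{f_j}(0,\delta')\le1$ and stays within $1/2$ of $f_j(0)$ on $[-\delta',\delta']$. Replace them by polynomials on $[-\delta'/\beta,\delta'/\beta]$, at the cost of an error $\eta$, and apply Lemma 1(b).

For (c), the function $\mu$ is convex by Prékopa's theorem. Suppose that $V_\mu(0,\delta)\le1$. By completing the square, subtracting an affine function from $\mu$ amounts to translating $f$ and subtracting an affine function from it. We may therefore assume $\mu(0)=\mu'(0)=0$. Then $\mu\ge0$ everywhere, and $\mu\le1$ on $[-\delta,\delta]$. There are two cases.

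*Wide kernel: $r\ge\delta/(1000L\beta)$.* The function $G=e^{-f}*\gamma$ is entire, with $G(0)=1$. For $|z|\le r$,

$$|G(z)|\le e^{(\mathrm{Im}\,z)^2/(2r^2)}\,G(\mathrm{Re}\,z)\le\sqrt e.$$

The Schwarz lemma gives $|G-1|\le1/2$ for $|z|\le r/6$. Lemma 1(a) supplies the polynomial on $[-r/12,r/12]$.

*Narrow kernel: $r<\delta/(1000L\beta)$.* For $|t|\le\delta/2$, convexity gives $|\mu'(t)|\le2/\delta$. The density proportional to $e^{-f(y)}\gamma(t-y)$ has mean $t-r^2\mu'(t)$, which is within $r$ of $t$. Its energy is $r^{-2}$-strongly convex. Put $s=r(1+\sqrt{2L})\le\delta/(1000\beta)$. The concentration bound in Appendix A gives

$$(1-2e^{-L})\,e^{-\mu(t)}\le\int_{-s}^{s}e^{-f(t+u)}\gamma(u)\,du\le e^{-\mu(t)}.$$

Taking $t=\pm\delta/2$, we find a point within $s$ of each of $\pm\delta/2$ at which $f\le2$. Hence $[-\delta/4,\delta/4]$ lies in the domain of $f$, and $f\le2$ there.

Since $(e^{-f}*\gamma)(0)=1$ and $\gamma$ gives mass more than $1/2$ to $[-r,r]$, some $y_0\in[-r,r]$ has $f(y_0)\ge-1$. Thus $V_f(y_0,\delta/8)\le6$, and convexity gives $|f|\le4$ within distance $\delta/8$ of $y_0$.

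It follows that $V_f(y_0,\delta/48)\le1$. By regularity, $f$ is within $\eta$ of a polynomial $p$ on $|y|\le\delta/(50\beta)$, and $|p|\le5$ there. Substitute $p$ for $f$ in the truncated integral. Lemma 1(b), with $p_u(t)=-p(t+u)$ and $a=\delta/(100\beta)$, completes the proof. ∎

### C.2 Computations in One Variable

**Lemma 3.** *Let $f$ be $M$-Lipschitz and $(\beta,\eta)$-regular on one of the intervals $J_i$. Suppose its values are available to error $\eta$, where $\eta_0\le\eta\le M^{-4}$. Using $\beta\,\mathrm{poly}(L)$ evaluations and operations, one can:*

*(a) construct a piecewise polynomial table for $f$ on a given flat interval, with $O(\beta L^2)$ pieces of degree at most $L$ and error $O(L\eta)$;*

*(b) compute $\log\int e^{-f}$ to error $O(L\eta)$, and sample the density proportional to $e^{-f}$ to total variation error $O(L\eta)$.*

*Proof.* At a point $t$ at distance $d$ from the nearer end of a flat interval, $V_f(t,d)\le36L$. So $f$ is within $\eta$ of a polynomial up to distance $d/(36L\beta)$ from $t$. Use a mesh with this geometric spacing. Stop at distance $\eta_0/M$ from each end, where a constant is accurate enough. There are $O(\beta L^2)$ pieces. On each piece, interpolate the approximate values at $L+1$ Chebyshev nodes. The Lebesgue constant is $O(\log L)$, which proves (a).

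For (b), first run ternary search. By convexity, each approximate comparison raises the minimum on the retained interval by $O(\eta)$. In $O(L)$ steps we thus find a point with value at most $\min f+2$. Bisection on each side then finds an interval $I$ such that $f\le\min f+4L$ on $I$ and $f\ge\min f+L$ outside $I$. By the Lipschitz bound, the relative mass outside $I$ is $O(M^2e^{-L})\le\eta_0$.

The interval $I$ is flat, so we may tabulate $f$ on it. Subtract the approximate minimum, replace the exponential by $O(L)$ terms of its Taylor series, and integrate the resulting polynomials exactly. This gives the integral to relative error $O(L\eta)$.

Finally, the slope of $f$ at distance $d$ from the ends of $I$ has magnitude at most $4L/d$. So $f$ varies by $O(1)$ on each piece. Rejection sampling from a piecewise constant envelope therefore succeeds within $O(L)$ trials, except with probability $\eta_0$. ∎

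### C.3 Construction of the Auxiliary Function

**Lemma 4.** *Let $f$ be convex and $M$-Lipschitz on $J=J_i$, with values available to error $M^{-4}$. Let $W\subseteq J$ be a closed interval. With $O(L)$ evaluations, one can find $O(L)$ affine functions $\ell_j$ and an interval $W^+$, obtained by adding at most one flat interval to each side of $W$, with two properties. First, $\max_j\ell_j\ge f+L$ on $J\setminus W^+$. Second, the function $g$ in (7) satisfies*

$$g\Big(\frac{s+t}2\Big)\le\frac{f(s)+f(t)}2+O(Le^{-L})\qquad\text{for all }s\in W,\ t\in J. \tag{13}$$

*Its Lipschitz constant exceeds that of $f$ by at most one.*

*Proof.* We treat the right side, as the left is symmetric. Let $a$ and $u$ be the right endpoints of $W$ and $J$. Put $t_j=a+(3/4)^j(u-a)$. Let $\chi_j$ be the affine function agreeing with $f$ at $t_{j+1}$ and $t_j$, and put $E_j=f(a)-\chi_j(a)\ge0$.

The function $f-\chi_j$ is convex and vanishes at $t_{j+1}$ and $t_j$. Moreover, $t_j-t_{j+1}=(t_{j+1}-a)/3$. It follows that

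$$f-\chi_j\ge E_j\ \text{ on }W,\qquad f-\chi_j\ge-E_j/3\ \text{ on }J,\qquad|f-\chi_j|\le E_j\ \text{ on }[a,t_j]. \tag{14}$$

Scan $j=0,1,2,\dots$. If $t_j-a\le1/M$, stop. Otherwise compute $\chi_j$ and $E_j$ from approximate values. The two nodes are at least $1/(4M)$ apart, so the computed line is within one of $\chi_j$ on all of $J$, and its slope is within one of the true slope. If the computed $E_j$ is below $8L$, stop. Otherwise let $\ell_j$ be the computed line plus $L+1$, and continue.

The scan ends in $O(L)$ steps. On stopping at $j$, add $[a,t_j]$ to the window. This interval is flat, either by the Lipschitz bound or by (14).

Each line that was created satisfies $\ell_j\ge f+L$ on $[t_{j+1},t_j]$. This proves the first property. For each such line we also have $E_j\ge8L-2$. Hence, by (14), for $s\in W$ and $t\in J$,

$$(\ell_j-f)(s)+(\ell_j-f)(t)\le-\tfrac23E_j+2L+4\le-2L.$$

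At the midpoint of $s$ and $t$, each $\ell_j$ is therefore at most $(f(s)+f(t))/2-L$, while $f$ is at most $(f(s)+f(t))/2$. This proves (13). The Lipschitz bound holds because the slopes of $g$ are averages of the slopes of $f$ and the $\ell_j$. ∎

### C.4 Convergence of the Windows

Let $\tilde f_i=f_i+\sum_u\mu_u$, where the sum runs over the deleted leaves attached to $i$. The marginal of $(\mathbf Q,f)$ on the remaining vertices is $(\mathbf Q',\tilde f)$. Write $\Phi$ for its energy and $Z$ for its normalizing constant. For a box $W=\prod_iW_i$, put

$$Z(W)=\int_We^{-\Phi},\qquad\Delta(W)=\log\frac Z{Z(W)}\ge0.$$

Partition each $J_i$ into at most $3M^2$ equal cells, with length between $1/(2M)$ and $1/M$. Every cell is flat. Initially let each $W_i$ be any cell. The energy varies by at most $M^{O(1)}$ on the whole domain, so initially $\Delta(W)\le M^{O(1)}$.

In each round, apply Lemma 4 to $\tilde f_i$ and $W_i$, draw $\mathbf v$ from $(\mathbf Q',g)$, and update the windows by (8). Let $\Phi_g\ge\Phi$ be the auxiliary energy, and $Z_g$ its normalizing constant. By (13) and the convexity of the quadratic term,

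$$\Phi_g\Big(\frac{\mathbf x+\mathbf y}2\Big)\le\frac{\Phi(\mathbf x)+\Phi(\mathbf y)}2+\eta_0\qquad\text{for }\mathbf x\in W,\ \mathbf y\in\prod_iJ_i.$$

The Prékopa–Leindler inequality [3] states that nonnegative functions with $G(\frac{\mathbf x+\mathbf y}2)\ge\sqrt{G_1(\mathbf x)G_2(\mathbf y)}$ for all $\mathbf x,\mathbf y$ satisfy $\int G\ge\sqrt{\int G_1\int G_2}$. Here it gives

$$Z_g\ge e^{-\eta_0}\sqrt{Z(W)\,Z}. \tag{15}$$

Next we compare $Z_g$ with the mass of the new box $W'$. An *outcome* $\omega$ records, for each $i$, either that $v_i\in W_i^+$, or that $v_i\notin W_i^+$ together with the cell containing it. Let $k(\omega)$ count the coordinates of the second kind, and let $W_\omega$ be the resulting box. On this outcome, $\mathbf v\in W_\omega$ and $\Phi_g(\mathbf v)\ge\Phi(\mathbf v)+Lk(\omega)$. Therefore

$$\Pr(\omega)\le e^{-Lk(\omega)}\,Z(W_\omega)/Z_g.$$

Summing over outcomes gives

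$$\mathbb E\,\frac{Z_g}{Z(W')}\le\sum_\omega e^{-Lk(\omega)}\le(1+3M^2e^{-L})^n\le e^{\eta_0}. \tag{16}$$

By Jensen's inequality, (15) and (16) imply

$$\mathbb E\big[\Delta(W')\mid W\big]\le\tfrac12\Delta(W)+2\eta_0.$$

After $O(L)$ rounds, $\mathbb E\Delta(W)\le5\eta_0$. Make one more draw from the auxiliary model and return it. Since $\Phi_g\ge\Phi$, its conditional density is at most $Z/Z_g$ times the target density. By (15), its conditional total variation error is at most

$$1-Z_g/Z\le\log(Z/Z_g)\le\tfrac12\Delta(W)+\eta_0.$$

The unconditional error is therefore at most $4\eta_0$. Given this draw, the deleted variables are independent, and we sample them by Lemma 3(b). This adds an error $O(NL\eta)$.

### C.5 Cost of the Reduction

A convex quadratic is $(1,0)$-regular. By Lemma 2, each $\tilde f_i$ is thus $(O(L)\beta,O(N)\eta)$-regular, and each $g_i$ is $(O(L^3)\beta,O(N)\eta)$-regular. In each round, $g_i$ is built afresh from $\tilde f_i$, so these losses do not accumulate over the rounds.

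Lemma 3(b) evaluates each $\mu_u$ to error $O(L\eta)$ in $\beta\,\mathrm{poly}(L)$ operations. Each $W_i^+$ is a union of $O(L)$ known flat intervals, since a round adds at most two. Lemma 3(a) therefore tabulates $\tilde f_i$ on $W_i^+$ to error $O(NL^2\eta)$, using $\beta\,\mathrm{poly}(L)$ evaluations. Every deleted leaf belongs to only one vertex, so all the tables cost $|\mathbf Q|\beta^2\,\mathrm{poly}(L)$.

To evaluate $g_i$ on $W_i^+$, we use the table. Outside $W_i^+$, we omit the term $e^{\tilde f_i}$ from (7), with error at most $e^{-L}$. Either evaluation takes $O(L)$ operations and makes no reference to the deleted vertices.

Finally, $|\mu_u'|\le2Kw_e$ on $[-K,K]$, and the weights at any vertex sum to at most $\|\mathbf Q\|$. Together with Lemma 4, this gives the stated Lipschitz bound. The same bound covers the exponents in (6). ∎

## D Proof of Theorem 1

**Parameters.** Let $L=\lceil Cq^6\log(N/\varepsilon)\rceil$, for an absolute constant $C$ to be chosen. Enlarging $N$ if necessary, we assume that $N\ge\log(1/\varepsilon)$ and that $N$ is large in terms of $C$. This affects only the last factor in (3). It ensures $L\le N^4$, so the implied constants in the bounds $N^{O(\cdot)}$ below do not depend on $C$.

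**Truncation.** The energy $\Phi$ of (2) is $(1/N)$-strongly convex. There is a feasible point with coordinates at most $N$ in magnitude, and the gradient there has norm $N^{O(1)}$. So the constrained minimizer $\mathbf v^*$ has norm $N^{O(1)}$. The boundary term in an integration by parts has a favorable sign because the box is convex, and we obtain

$$\mathbb E\|\mathbf v-\mathbf v^*\|^2\le N\,\mathbb E\big[(\mathbf v-\mathbf v^*)^{\mathrm T}\nabla\Phi(\mathbf v)\big]\le Nn.$$

By Markov's inequality, restricting every $J_i$ to $[-K,K]$, for a suitable $K=(N/\varepsilon)^{O(1)}$ with $K\ge2N$, changes $\pi$ by at most $\varepsilon/2$.

Put $f_i(t)=b_it+\lambda_it^4+\log(1+e^{c_it})$. By Lemma 2(a,b), these functions are $(1000L^2,2\eta_0)$-regular. Their Lipschitz constants are $(N/\varepsilon)^{O(1)}$.

**The networks.** Write $\mathbf A$ as a network. Add $N^{-2}$ to every edge weight and $1/N$ to every vertex weight, and double the result. This gives a network $\mathbf Q_0$ with $2\mathbf A\preceq\mathbf Q_0\preceq8\mathbf A$ and $|\mathbf Q_0|\le m$. By Theorem 2, it suffices to sample $O(L)$ models on $\mathbf Q_0$.

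Set $k=\lceil2N^{1/q}\rceil$ and $\rho=\lceil N^{1/q^2}\rceil$. Apply Theorem 3 to $\mathbf Q_s$ to obtain $\mathbf H_s$, and let $\mathbf Q_{s+1}$ be what remains after its prunings. These networks do not depend on the potentials, so they are built once.

Since $|\mathbf Q_s|\le m/k^s$, the network $\mathbf Q_q$ is empty. Each stage enlarges the range of edge weights and the matrix norm by a factor $N^{O(1)}$, and the vertex weights remain at least $1/N$. All these quantities and their inverses are therefore at most $N^{O(q)}$. Each stage has $O(q^2\cdot q^3)=O(q^5)$ prunings, for a total of $O(q^6)$.

**The recursion.** To sample a model on $\mathbf Q_s$, run the updates (5) with $\mathbf H_s$. To sample a model on $\mathbf H_s$, apply Theorem 4 through its successive prunings, and call the sampler for $\mathbf Q_{s+1}$ at the bottom.

The linear terms in (5) do not affect regularity. Their coefficients are at most $(N/\varepsilon)^{O(q)}$, except with probability $\eta_0$ per update. In the exceptional case we abort and return any feasible point. At every depth of the recursion we then have

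$$\beta\le L^{O(q^6)}\le N^{O(q^6)},\qquad\eta\le N^{O(q^6)}\eta_0,$$

and all Lipschitz constants are $(N/\varepsilon)^{O(q)}$. Since $M\ge(N/\varepsilon)^{Cq^6/10}$, every requirement of Theorems 2, 3, and 4 holds once $C$ is large enough.

**Running time.** One call on $\mathbf Q_s$ makes at most $\Gamma=k\rho^3L^{O(q^5)}$ calls on $\mathbf Q_{s+1}$. Apart from these, it performs at most $\Gamma\,|\mathbf Q_s|\,L^{O(q^6)}$ operations. The total cost is at most

$$\sum_{s<q}\Gamma^{s+1}\,\frac m{k^s}\,L^{O(q^6)}\le m\,k\,\rho^{3q}\,L^{O(q^6)}\le m\,N^{4/q}\,L^{O(q^6)}.$$

Because $q\le\log N$, we have $L\le(\log(N/\varepsilon))^{O(1)}$, and (3) follows.

**Accuracy.** Replace the calls by exact samplers one at a time. By the triangle inequality, the total variation error is at most the sum of the errors of the individual reductions and updates, plus the probability that a network construction fails. There are $N^{O(q^6)}\le M$ contributions, each $O(M^{-4})$. Their sum is at most $\varepsilon/2$, which together with the truncation gives error at most $\varepsilon$.

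The last statement of the theorem follows by taking $q=\lceil(\log N/\log\log N)^{1/7}\rceil$. ∎
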